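# Multivariate Quantiles with Exact Probability Content and Root-$n$ Estimators at Almost Every Level

Claude

*Autonomous unpublished manuscript*

We ask whether a multivariate quantile function can give every set a specified probability content and still be estimated at the rate $n^{-1/2}$. For distributions on the unit cube of $R^d$, $d\geq2$, with positive Hölder densities, we construct a quantile function which is a $C^1$ diffeomorphism carrying the uniform distribution to the given one. Its estimator has a linear asymptotic representation, with bounded influence function and remainder of order $1/n$, at every level in a fixed set of full measure containing all rational levels. On any given Hölder ball, the function can be chosen uniformly as close as we please to the optimal transport quantile function. Conversely, for every continuous one-to-one quantile function with exact content, the levels at which root-$n$ estimation is possible uniformly over a Hölder ball form a set of the first category.

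*AMS subject classifications:* 62G30; 62G20; 62H12.

*Key words and phrases:* asymptotic representation; curse of dimensionality; multivariate quantile; optimal transport; probability content.

## 1. INTRODUCTION

Most uses of the univariate quantile function rest on two properties. It carries the uniform distribution to the distribution of interest, so the region between two quantiles has known probability content. Also, under mild conditions, its sample version is asymptotically linear at the rate $n^{-1/2}$ (Bahadur, 1966). In the multivariate case, each property has been obtained at the expense of the other.

The geometric quantiles of Chaudhuri (1996) have root-$n$ estimators but no specified content. Chen and Welsh (2002) kept the rate and recovered part of the content: each of their north–south (NS) quantile points divides the plane into three sets with prescribed probabilities. The conditional quantiles of Rosenblatt (1952) and Knothe (1957), and the transport quantiles of Chernozhukov *et al.* (2017) and Hallin *et al.* (2021), prescribe the content of every set, but their estimators behave like nonparametric smoothers. For densities of smoothness $\beta$ and $d\geq3$, the minimax $L^2$ rate for the transport quantile is $n^{-(1+\beta)/(2\beta+d)}$ (Hütter and Rigollet, 2021; Manole *et al.*, 2024). Its pointwise limit theorems also have nonparametric rates (Manole *et al.*, 2023), and González-Sanz *et al.* (2026) showed that its influence function is not square integrable. Fast pointwise convergence is known when the target distribution is discrete (Sadhu *et al.*, 2023).

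One might expect the slow rate to be forced by exact content. Any estimator of such a quantile function yields an estimator of the distribution in Wasserstein distance. The lower bounds of Niles-Weed and Berthet (2022) therefore apply to the error averaged over levels, whatever definition is used.

We show that the slow rate can nevertheless be confined to a null set of levels, known in advance. For positive Hölder densities on the cube, in any dimension and with any Hölder exponent, we obtain exact content together with an asymptotic representation of the classical kind at almost every level. We also show that "almost every" cannot be replaced by "every". No continuous one-to-one quantile function with exact content is root-$n$ estimable, uniformly over a Hölder ball, at all levels of an open set. These are results about what is possible. Our constants are large, and our quantile function is not affine equivariant.

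The construction composes rearrangements at successive dyadic scales, as in Ajtai *et al.* (1984) and Rivière and Ye (1996), but sends nearly all the long-range movement of mass through thin sets. We owe this idea to the Lusin theorem for gradients of Alberti (1991) and to the flows in thin tubes of Daneri and Székelyhidi (2017). We know of no earlier use of it in estimation. The converse starts from the modulus of continuity of a functional (Donoho and Liu, 1991).

We construct the quantile function in Section 2 and study its estimator in Section 3. Section 4 contains the converse and Section 5 two examples. Distributions with unbounded support are treated in Section 6. The longer proofs are in the Appendix.

## 2. MULTIVARIATE QUANTILE FUNCTIONS

Let $d\geq2$, let $\Omega=[0,1]^d$, and let $U$ be the uniform distribution on $\Omega$. We call the points $u=(\bar u,u_d)\in\Omega$ *levels*. For $0<\beta\leq1$ and $M>1$, let $\mathcal H(\beta,M)$ be the set of distributions on $\Omega$ whose densities satisfy
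$$M^{-1}\leq f\leq M,\qquad |f(x)-f(y)|\leq M|x-y|^\beta,$$
and let $\mathcal H$ be the union of these Hölder balls. For distributions $P,P'$ with distribution functions $F,F'$, put $\Delta(P,P')=\sup|F-F'|$. We write $\|\cdot\|$ for the supremum norm, and fix an even $C^\infty$ density $\kappa$ supported in $[-1,1]$.

### 2.1. *Quantile Rules*

DEFINITION 2.1. A *quantile rule* assigns to each $P$ in a class of distributions a continuous one-to-one map $Q_P:\Omega\to R^d$ which carries $U$ to $P$.

Thus $P(Q_P(E))=U(E)$ for every Borel set $E\subset\Omega$. There are two standard rules on $\mathcal H$. Let $R[f]$ be the map whose $i$th component is the conditional distribution function of $X_i$ given $X_1,\dots,X_{i-1}$. The *conditional quantile function* is $R[f]^{-1}$. The *transport quantile function* is the gradient of a convex function which carries $U$ to $P$.

Our results concern the following levels. Put $\gamma=1/\sqrt2$.

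DEFINITION 2.2. For $0<c\leq1$, let $\Lambda_c$ be the set of $u\in\Omega$ such that
$$\operatorname{dist}(2^ju_l-\gamma,\mathbb Z)\geq c\,(j+1)^{-2}\qquad\text{for all } j\geq0\text{ and } l\in\{1,d\},$$
and let $\Lambda=\bigcup_c\Lambda_c$.

Each $\Lambda_c$ is compact, and summing over $j$ and $l$ gives $U(\Lambda_c)\geq1-7c$. Hence $U(\Lambda)=1$. If $y$ is rational, then $2^jy$ takes finitely many values modulo one, none of them equal to $\gamma$. Hence $\Lambda$ contains every level with rational coordinates.

### 2.2. *Rearrangement through Thin Sets*

For an integer $J\geq2$, put
$$N_J=\{y\in[0,1]:\operatorname{dist}(2^jy-\gamma,\mathbb Z)\leq J^{-3}\text{ for some }0\leq j\leq J\},$$
$$a_J(y)=2^{-J}\lceil2^Jy-\gamma\rceil,\qquad |H|_J=\|H\|+2^{-J}\|\nabla H\|.$$
The set $N_J$ has measure $O(J^{-2})$. The function $a_J$ rounds $y$ to an adjacent multiple of $2^{-J}$, and is constant on each interval which avoids $N_J$.

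The next lemma produces any sufficiently small change of density while moving most points by at most $2^{-J}$, and only in the north–south direction.

LEMMA 2.3. *There is a constant $C_0=C_0(d)$ with the following property. If $H\in C^\infty(\Omega)$, $\int H=0$ and $C_0J^{3d+4}|H|_J\leq\frac12$, there is a $C^\infty$ diffeomorphism $g=g_J[H]$ of $\Omega$, with $g(0)=0$, such that*

(i) *$g$ carries $U$ to the density $1+H$;*

(ii) *$\|Dg-I\|\leq C_0J^{3d+4}|H|_J$;*

(iii) *if $u_1,u_d\notin N_J$ and $a=a_J(u_d)$, then $g(u)=(\bar u,\tau)$, where*
$$\int_a^\tau\{1+H(\bar u,v)\}\,dv=u_d-a,\tag{2.1}$$
*and $a,u_d,\tau$ lie in one dyadic interval of length $2^{-J}$.*

*If $H$ depends smoothly on a finite-dimensional parameter, so does $g$.*

*Proof.* Put $\theta=J^{-3}$. For a dyadic interval $L=[z2^{-j},(z+1)2^{-j}]$ with $j\leq J$, let
$$\kappa_L(y)=2^j\theta^{-1}\kappa\{(2^jy-z-\gamma)/\theta\}.$$
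This is a density supported in $L\cap N_J$. For functions on $[0,1]$, define
$$S_j\phi=\sum_{|L|=2^{-j}}\Big(\int_L\phi\Big)\kappa_L\quad(0\leq j\leq J),\qquad S_{J+1}\phi=\phi.$$
For $0\leq j\leq J$ and $0\leq i\leq d$, obtain $H_{j,i}$ from $H$ by applying $S_{j+1}$ in the first $i$ coordinates and $S_j$ in the others. Then $H_{0,0}=0$, $H_{j,d}=H_{j+1,0}$ for $j<J$, and $H_{J,d}=H$. Moreover,
$$\|H_{j,i}\|+2^{-j}\|\nabla H_{j,i}\|\leq e:=C\theta^{-d-1}|H|_J,\tag{2.2}$$
where $C=C(d)$, and $e\leq\frac12$ if $C_0$ is large enough.

On any line in direction $i$, the functions $H_{j,i-1}$ and $H_{j,i}$ have the same integral over each dyadic interval of length $2^{-j}$. Let $g_{j,i}$ change only the $i$th coordinate, from $y$ to the solution $\tau$ of
$$\int_b^\tau(1+H_{j,i})=\int_b^y(1+H_{j,i-1}),\tag{2.3}$$
the integrals being taken along that line. The equation is the same for every multiple $b$ of $2^{-j}$. Hence $g_{j,i}$ is a smooth diffeomorphism which preserves these dyadic intervals, carries $1+H_{j,i-1}$ to $1+H_{j,i}$, and depends smoothly on parameters.

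Take $b$ within $2^{-j}$ of both $y$ and $\tau$ and differentiate (2.3). By (2.2), $\|Dg_{j,i}-I\|\leq Ce$. The composition $g=g_{J,d}\circ\cdots\circ g_{0,1}$ has $d(J+1)$ factors and so satisfies (i) and (ii).

Now let $u_1,u_d\notin N_J$. If $i<d$, both $H_{j,i-1}$ and $H_{j,i}$ vanish on the line through $u$ in direction $i$, because $u_d\notin N_J$. If $i=d$ and $j<J$, they vanish on that line because $u_1\notin N_J$. So every factor except $g_{J,d}$ fixes $u$. Finally, $H_{J,d-1}(\bar u,\cdot)=S_JH(\bar u,\cdot)$ vanishes between $a$ and $u_d$. Thus (2.3) with $b=a$ is (2.1). ∎

### 2.3. *The Quantile Function*

Let $A=A(d)$ be the integer specified in the Appendix, and put
$$r_k=2^{-2^k},\qquad J_k=A2^k,\qquad \varepsilon_k=2^{-J_k}=r_k^A,\qquad\delta_k=J_k^{-3d-5}.$$
For any distribution $P$ on $\Omega$, let $\pi_k$ be the vector of probabilities of the cells of the grid of mesh $r_k$. It is determined by the values of $F$ on the grid, and it determines $\pi_j$ for $j<k$.

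Extend the corresponding histogram to be even and of period 2 in each coordinate, and convolve it with $\prod_ir_k^{-1}\kappa(x_i/r_k)$. If $\tilde f_k$ is the result, put
$$p_k=(1-r_k)\tilde f_k+r_k.$$
This is a positive $C^\infty$ density on $\Omega$ and an affine function of $\pi_k$.

DEFINITION 2.4. Fix $k_1$ with $J_{k_1}\geq4C_0$, and put $Q_{k_1}=R[p_{k_1}]^{-1}$. For $k>k_1$, let
$$H_k=(p_k/p_{k-1}-1)\circ Q_{k-1}.$$
Choose a $C^\infty$ function $\lambda_k$ of $\pi_k$, with values in $[0,1]$, which equals one where $|H_k|_{J_k}\leq\delta_k$ and zero where $|H_k|_{J_k}\geq2\delta_k$. Put
$$g_k=g_{J_k}[\lambda_kH_k],\qquad G_k=R[p_k]^{-1}\circ R[(1-\lambda_k)p_{k-1}+\lambda_kp_k],$$
$$Q_k=G_k\circ Q_{k-1}\circ g_k.$$
We write $Q_k[P]$ to display the distribution, and define $Q_P=\lim_kQ_k[P]$.

By induction, $Q_k$ is a diffeomorphism of $\Omega$ which carries $U$ to $p_k$ and is jointly $C^\infty$ in $(\pi_k,u)$. Indeed, if this holds for $k-1$, then $\int H_k=0$, and the two conditions defining $\lambda_k$ describe disjoint closed sets of $\pi_k$. Lemma 2.3 applies and gives
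$$\|Dg_k-I\|\leq2C_0/J_k\leq\tfrac12.\tag{2.4}$$
The map $Q_{k-1}\circ g_k$ carries $U$ to $(1-\lambda_k)p_{k-1}+\lambda_kp_k$, and $G_k$ carries this density to $p_k$.

When $\lambda_k=1$, the map $G_k$ is the identity. For $P\in\mathcal H$ this happens for all large $k$. The cutoffs $\lambda_k$ allow a single rule to serve all $\beta$ and $M$.

THEOREM 2.5. *For every $P\in\mathcal H$, the limit $Q_P$ exists and is a $C^1$ diffeomorphism of $\Omega$ which carries $U$ to $P$.*

The rule can be made to follow either of the standard rules closely.

THEOREM 2.6. *Let $T_P$ be the conditional or the transport quantile function, and in Definition 2.4 take $Q_{k_1}$ to be the corresponding quantile function of $p_{k_1}$. Then Theorem 2.5 and the results of Section 3 hold. Moreover, for each $\beta$ and $M$,*
$$\sup_{P\in\mathcal H(\beta,M)}\|Q_P-T_P\|\to0\qquad\text{as }k_1\to\infty.$$

Both proofs are given in the Appendix.

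## 3. SAMPLE QUANTILE FUNCTIONS

Let $P_n$ be the empirical distribution of a random sample $X_1,\dots,X_n$ from $P$.

DEFINITION 3.1. The *sample quantile function* is $\hat Q_n=Q_{K_n}[P_n]$, where $K_n$ is the largest $k\geq k_1$ with $r_k^{d+1}\geq n^{-1/4}$, or $k_1$ if there is no such $k$.

The estimator does not involve $\beta$ or $M$. Its behaviour follows from a deterministic expansion in the distribution function. Let $\psi_{k,P}(u,x)$ be the influence function of $Q_k[P](u)$. It is smooth in $u$, constant in $x$ on each cell of mesh $r_k$, and has mean zero under $P$. Put $\eta_k=r_k^{4(d+1)}$.

THEOREM 3.2. *Given $\beta,M,c$, there are $k_0$ and $C$ such that the following hold for all $P\in\mathcal H(\beta,M)$, $u\in\Lambda_c$ and all distributions $P'$ on $\Omega$. For $k>k_0$,*
$$\Big|\int(\psi_{k,P}-\psi_{k-1,P})(u,x)\,dP'(x)\Big|\leq C\eta_k\,\Delta(P,P').\tag{3.1}$$
*In particular, $\psi_{k,P}$ converges uniformly on $\Lambda_c\times\Omega$ to a function $\psi_P$ with $|\psi_P|\leq C$ and $\int\psi_P(u,x)\,dP(x)=0$. If $K\geq k_0$ and $\Delta(P,P')\leq r_K^{d+1}$, then*
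$$\Big|Q_K[P'](u)-Q_P(u)-\int\psi_P(u,x)\,dP'(x)\Big|\leq C\{\Delta(P,P')^2+\eta_{K+1}\},\tag{3.2}$$
*and $Q_K[P']$ and its inverse have Lipschitz constants at most $C$.*

The proof is given in the Appendix. We can now state the main result.

THEOREM 3.3. *For every $\beta,M,c$ there is a constant $C$ such that, for all $n$,*
$$\sup_{P\in\mathcal H(\beta,M)}E\sup_{u\in\Lambda_c}\Big|\hat Q_n(u)-Q_P(u)-\frac1n\sum_{i=1}^n\psi_P(u,X_i)\Big|\leq\frac Cn.$$

*Proof.* The expression inside the expectation is bounded, so we may assume that $n$ is large. Put $\Delta_n=\Delta(P,P_n)$. By Kiefer (1961), $\Pr(\Delta_n>t)\leq C_de^{-nt^2}$ for every $P$. Hence $E\Delta_n^2\leq C/n$, and the event $\Delta_n>n^{-1/4}$ contributes $O(e^{-\sqrt n})$. On its complement (3.2) applies with $K=K_n$, and $\eta_{K_n+1}<1/n$. ∎

COROLLARY 3.4. *Let $P\in\mathcal H$ and $0<c\leq1$.*

(i) *The process $n^{1/2}(\hat Q_n-Q_P)$ converges weakly, in the space of continuous functions on $\Lambda_c$, to a centered Gaussian process with covariance $E\,\psi_P(u,X)\psi_P(v,X)'$, which may be singular.*

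(ii) *The estimated ranks satisfy*
$$\sup_{x\in Q_P(\Lambda_c)}|\hat Q_n^{-1}(x)-Q_P^{-1}(x)|=O_p(n^{-1/2}),$$
*and the set $Q_P(\Lambda_c)$ has probability at least $1-7c$.*

*Proof.* For fixed $k$, the process $n^{-1/2}\sum_i\psi_{k,P}(\cdot,X_i)$ is a linear function of a normalized multinomial vector. By (3.1), it is uniformly within $C\eta_{k+1}n^{1/2}\Delta_n$ of $n^{-1/2}\sum_i\psi_P(\cdot,X_i)$. Letting $n$ and then $k$ tend to infinity gives (i).

For (ii), write $x=Q_P(u)$. With probability tending to one, $\hat Q_n^{-1}$ has Lipschitz constant at most $C$, and then $|\hat Q_n^{-1}(x)-u|\leq C|Q_P(u)-\hat Q_n(u)|$. ∎

These results do not conflict with the lower bounds for the error averaged over all levels. The constant $C$ grows as $c\to0$, and the large errors occur on sets of levels whose measure tends to zero.

## 4. THE LEVELS AT WHICH ROOT-$n$ ESTIMATION IS POSSIBLE

We now consider an arbitrary quantile rule on $\mathcal H(\beta,M)$ and arbitrary estimators. No smoothness in $P$ is assumed.

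DEFINITION 4.1. A level $u$ is a *root-$n$ level* of the rule if there are estimators $T_n$ such that
$$\lim_{t\to\infty}\limsup_{n\to\infty}\sup_{P\in\mathcal H(\beta,M)}\Pr\{n^{1/2}|T_n-Q_P(u)|>t\}=0.$$

By Theorem 3.3, every point of $\Lambda$ is a root-$n$ level of our rule. For a general rule, put
$$\omega(u)=\sup_{P\neq P'}\frac{|Q_P(u)-Q_{P'}(u)|}{\|f-f'\|_2},$$
where the supremum is over $\mathcal H(\beta,M)$.

LEMMA 4.2. *At a root-$n$ level, $\omega(u)<\infty$.*

*Proof.* Choose $t$ and $n_0$ so that the probability in Definition 4.1 is at most $\frac14$ for all $P$ and all $n\geq n_0$. If $nM\|f-f'\|_2^2\leq\frac14$, Pinsker's inequality shows that the two laws of the sample are at total variation distance less than $\frac12$. The events
$$|T_n-Q_P(u)|\leq tn^{-1/2}\qquad\text{and}\qquad|T_n-Q_{P'}(u)|\leq tn^{-1/2}$$
then intersect, so $|Q_P(u)-Q_{P'}(u)|\leq2tn^{-1/2}$. Taking the largest admissible $n$ gives a Lipschitz bound for all sufficiently close pairs. The class is convex, so the bound extends to all pairs. ∎

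THEOREM 4.3. *Let $d\geq2$. The root-$n$ levels of any quantile rule on $\mathcal H(\beta,M)$ form a set of the first category. In particular, they contain no non-empty open set.*

*Proof.* Each $Q_P$ is continuous, so the sets $\{\omega\leq m\}$ are closed. By Lemma 4.2, it suffices to show that they have empty interior. Suppose that $\omega\leq m$ on a closed ball $O$ inside the open cube.

By invariance of domain, $Q_U(\operatorname{int}O)$ contains a closed cube $W$. If $\|f-1\|_2$ is small, $Q_P$ is uniformly close to $Q_U$ on $O$. It then has the same degree, $\pm1$, at every point of $W$, so $W\subset Q_P(O)$. Since $Q_P$ is one-to-one, $Q_P^{-1}(W)\subset O$.

Let $\phi_1,\dots,\phi_N$ be $C^\infty$ functions supported in $W$, orthonormal in $L^2$, with mean zero. For $t$ in a small ball of $R^N$, let $Q_t$ be the quantile function of $f_t=1+\sum t_j\phi_j$. Then
$$t_j=\int\phi_jf_t=\int_O\phi_j(Q_t(u))\,du.\tag{4.1}$$
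For $u\in O$, the map $t\mapsto Q_t(u)$ has Lipschitz constant at most $m$. By the theorems of Rademacher and Fubini, there is a $t$ at which it is differentiable for almost all $u\in O$. Its partial derivatives $v_j(u)$ satisfy $\sum_j|v_j(u)|^2\leq dm^2$.

Differentiate (4.1) in $t_j$, using dominated convergence. Since $Q_t$ carries $U$ to $f_t\leq M$,
$$1=\int_O\nabla\phi_j(Q_t(u))'v_j(u)\,du\leq M^{1/2}\|\nabla\phi_j\|_2\Big(\int_O|v_j|^2\Big)^{1/2}.$$
Therefore
$$\sum_{j=1}^N\|\nabla\phi_j\|_2^{-2}\leq Mdm^2.\tag{4.2}$$

Now rescale the functions $\prod_i\sin(2\pi l_ix_i)$, $l\in\{1,2,\dots\}^d$, to $W$ and normalize them. They are orthonormal, have mean zero and vanish on $\partial W$, and their values of $\|\nabla\phi\|_2^2$ are proportional to $|l|^2$. Any finite number of them can be approximated in the Sobolev space $H_0^1(W)$ by an admissible family $\phi_1,\dots,\phi_N$. Since $\sum_l|l|^{-2}=\infty$ for $d\geq2$, this contradicts (4.2). ∎

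The last series converges when $d=1$, which is why the univariate quantile escapes the argument. The proof uses only small $C^\infty$ perturbations of the uniform density, so assuming more derivatives of $f$ does not help.

## 5. EXAMPLES

EXAMPLE 1. The conditional quantile function has no root-$n$ level in the open cube. Given $u$, choose smooth functions $\zeta$ and $\chi$ with $\int_0^1\zeta=0$, $\int_0^{u_d}\zeta\neq0$, $\chi(0)=1$ and $\chi$ of compact support. Put
$$f(x)=1+a\,\chi\{(\bar x-\bar u)/h\}\,\zeta(x_d),$$
with $a$ small enough that $f$ lies in the Hölder ball. The last coordinate of the quantile moves from $u_d$ by an amount of order $a$, while $\|f-1\|_2$ is of order $ah^{(d-1)/2}$. Letting $h\to0$ gives $\omega(u)=\infty$.

Theorem 2.6 thus shows that an arbitrarily small uniform change can turn a rule with no interior root-$n$ level into one for which almost every level is root-$n$.

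EXAMPLE 2. Let $d=2$ and $\alpha_1,\alpha_2>0$ with $\alpha_1+\alpha_2<1$. The NS quantile point of $U$ is
$$u=\big(\alpha_1/(\alpha_1+\alpha_2),\ \alpha_1+\alpha_2\big).$$
It divides the square into three rectangles. Their images under $Q_P$ meet at $Q_P(u)$ and have probabilities $\alpha_1$, $\alpha_2$ and $1-\alpha_1-\alpha_2$, as in Chen and Welsh (2002). Now, however, all unions and intersections of such sets also have known content.

If the $\alpha_i$ are rational, then $u\in\Lambda$ and Theorem 3.3 applies. At the median $u=(\frac12,\frac12)$, (2.1) gives $g_k(u)=u$ for all large $k$. On each Hölder ball the median is therefore a smooth function of finitely many values of $F$.

## 6. UNBOUNDED SUPPORTS

Suppose first that $P$ has positive continuous marginal densities on $R$, marginal distribution functions $F_l$, and a copula $P^*\in\mathcal H$. For $u\in(0,1)^d$, define
$$\xi(u)=\big(F_l^{-1}(Q_{P^*}(u)_l)\big)_{l\leq d}.$$
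This is a homeomorphism onto $R^d$ which carries $U$ to $P$. Like the NS quantile point, it is equivariant under increasing transformations of the coordinates. Define $\hat\xi$ by using the sample marginal quantiles and $Q_{K_n}[P_n^*]$, where $P_n^*$ is the empirical distribution of the vectors of marginal ranks divided by $n$.

THEOREM 6.1. *Under these conditions, $n^{1/2}(\hat\xi(u)-\xi(u))$ is asymptotically normal with mean zero for every $u\in\Lambda\cap(0,1)^d$.*

*Proof.* The copula has continuous first partial derivatives. By Segers (2012, Proposition 3.1), the empirical copula process therefore equals a bounded linear transformation of the ordinary empirical process, up to a uniform $o_p(1)$ term. In particular, $\Delta(P^*,P_n^*)=O_p(n^{-1/2})$ and (3.2) applies.

By (3.1), the linear term of (3.2) is a combination of grid values of the difference of the two distribution functions. The coefficients added at stage $k$ have total absolute value $O(r_k^{-d}\eta_k)$, which is summable. Hence $Q_{K_n}[P_n^*](u)$ is asymptotically linear. The result follows from the locally uniform linear representation of the marginal quantile processes (van der Vaart, 1998, Chapter 21). ∎

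The condition on the copula excludes the correlated normal distributions. If continuity in $u$ is given up, no condition on the tails is needed.

THEOREM 6.2. *To every $P$ with a positive, locally Hölder density on $R^d$ one can assign a map which carries $U$ to $P$, is one-to-one outside a null set, and is estimated with error $O_p(n^{-1/2})$ at almost every level by an estimator not depending on $P$.*

*Proof.* List the unit lattice cubes as $z_i+\Omega$. Let $m_i$ be the total probability of the first $i$ cubes, and let $P^i\in\mathcal H$ be the conditional distribution on the $i$th, translated to $\Omega$. If $m_{i-1}<u_1<m_i$, send $u$ to $z_i+Q_{P^i}(\tilde u)$, where $\tilde u$ is $u$ with its first coordinate replaced by $(u_1-m_{i-1})/(m_i-m_{i-1})$.

Estimate the $m_i$ by sample proportions and $Q_{P^i}$ from the observations in the $i$th cube. For almost every $u$ we have $\tilde u\in\Lambda$. The error in $\tilde u$ is $O_p(n^{-1/2})$, so the claim follows from Theorem 3.3 and the Lipschitz bound in Theorem 3.2. ∎

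## APPENDIX

We use the following elementary bounds.

(a1) For every $P$, $r_k\leq p_k\leq r_k^{-d}$, and the derivatives of $p_k$ of order $m$ are $O(r_k^{-d-m})$. Those of $p_k[P']-p_k[P]$ are $O(r_k^{-d-m}\Delta(P,P'))$, for $m\geq0$. The constants depend only on $d$ and $m$.

(a2) Uniformly on $\mathcal H(\beta,M)$, $\|p_k-f\|=O(r_k^\beta)$ and $\|\nabla p_k\|=O(r_k^{\beta-1})$.

(a3) There is $B_1=B_1(d)$ such that $R[p]$ and its inverse have Lipschitz constants at most $r_k^{-B_1}$ whenever $p$ is a convex combination of $p_{k-1}$ and $p_k$.

To see (a3), note that $DR[p]$ is triangular. By (a1), its entries and the reciprocals of its diagonal entries are bounded by fixed powers of $1/r_k$.

By (a3), (2.4) and the inequality $\prod_{j<k}r_j\geq r_k$, the Lipschitz constant of $Q_{k-1}$ is at most $r_k^{-2B_1-1}$. Hence there is an integer $B=B(d)\geq2d+5$, not depending on $A$, such that
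$$\|\nabla H_k\|\leq r_k^{-B}\qquad\text{for all }P\text{ and }k>k_1.\tag{A.1}$$
We take $A=B+4(d+1)$, so that $\varepsilon_kr_k^{-B}=\eta_k$.

LEMMA A.1. *There is $k_2=k_2(d,\beta,M)$ such that, if $P\in\mathcal H(\beta,M)$ and $\Delta(P,P')\leq r_K^{d+1}$, then $\lambda_k[P']=1$ for $\max(k_1,k_2)<k\leq K$.*

*Proof.* By (a1) and (a2), $\|p_k[P']-f\|\leq Cr_k^\beta$ for $k\leq K$. Since $f\geq1/M$, it follows from (A.1) that $|H_k|_{J_k}\leq Cr_{k-1}^\beta+\eta_k$ for large $k\leq K$. This bound decreases exponentially in $J_k$, so it is eventually below $\delta_k$. ∎

*Proof of Theorem 2.5.* Put $g_{(j,k)}=g_{j+1}\circ\cdots\circ g_k$, with $g_{(k,k)}$ the identity. By Lemma A.1, there is $k_0$ with $Q_k=Q_{k_0}\circ g_{(k_0,k)}$ for all $k\geq k_0$.

By (2.4) and the convergence of $\sum1/J_k$, the maps $g_{(j,k)}$ and their inverses have uniformly bounded Lipschitz constants. Also
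$$\|g_{(j,k)}-g_{(j,k-1)}\|\leq C\|g_k-\mathrm{id}\|\leq C/J_k.$$
So, for each $j$, $g_{(j,k)}$ converges uniformly to a bi-Lipschitz map of $\Omega$ onto itself.

The derivative of $g_{(k_0,k)}$ is the product of the matrices $Dg_j\circ g_{(j,k)}$, $k_0<j\leq k$. Each factor converges uniformly as $k\to\infty$ and is within $2C_0/J_j$ of the identity. The products therefore converge uniformly to an invertible matrix function, and $Q_P$ is a $C^1$ diffeomorphism. It carries $U$ to $P$ because $p_k\to f$ uniformly. ∎

*Proof of Theorem 3.2.* Put $\rho_k=c\,\varepsilon_k/\{2(J_k+1)^2\}$. Choose $k_0\geq\max(k_1,k_2)$ so large that, for $k>k_0$,
$$J_k^{-3}<c/\{2(J_k+1)^2\},\qquad2\varepsilon_k\leq\rho_{k-1}.\tag{A.2}$$
This is possible because $\varepsilon_k=\varepsilon_{k-1}^2$.

Let $K\geq k_0$ and $0<\Delta=\Delta(P,P')\leq r_K^{d+1}$, and consider the segment
$$P_z=P+(z/\Delta)(P'-P),\qquad0\leq z\leq\Delta.$$
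By Lemma A.1, $Q_k=Q_{k-1}\circ g_k$ for $k_0<k\leq K$ along the whole segment. The map $Q_{k_0}$ is smooth in $(\pi_{k_0},u)$, which ranges over a compact set. Together with (2.4), this gives the Lipschitz bounds.

We first show that, after stage $k_0$, the point $Q_k(u)$ moves along a single curve. Fix $u\in\Lambda_c$ and put
$$\Gamma(s)=Q_{k_0}(\bar u,s),\qquad w_k(s)=\frac{p_k(\Gamma(s))}{p_{k_0}(\Gamma(s))},\qquad V_k=\{y\in[0,1]:|y-u_d|\leq\rho_k\}.$$
We claim that, for $k_0\leq k\leq K$ and $y\in V_k$,
$$Q_k(\bar u,y)=\Gamma(s_k(y)),\qquad\text{where }s_k'=1/w_k(s_k).\tag{A.3}$$
For $k=k_0$ this holds with $s_k(y)=y$.

Suppose it holds for $k-1$. By Definition 2.2 and (A.2), neither $u_1$ nor any point of $V_k$ belongs to $N_{J_k}$. Hence $a_{J_k}$ has a constant value $a_k$ on $V_k$, which does not depend on the distribution. For $y\in V_k$, Lemma 2.3(iii) gives $g_k(\bar u,y)=(\bar u,\tau)$. Both $a_k$ and $\tau$ are within $2\varepsilon_k$ of $u_d$, so they lie in $V_{k-1}$. Put $s_k(y)=s_{k-1}(\tau)$. Then (2.1) and the substitution $s=s_{k-1}(v)$ give
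$$y-a_k=\int_{a_k}^\tau\frac{w_k}{w_{k-1}}(s_{k-1}(v))\,dv=\int_{s_{k-1}(a_k)}^{s_k(y)}w_k(s)\,ds.\tag{A.4}$$
This proves (A.3).

Let $\Phi_k^b$ be the flow, for time $b$, of the equation $s'=1/w_k(s)$. Put $\sigma_k=s_k(u_d)$ and $b_k=u_d-a_k$. By (A.3) and (A.4),
$$Q_k(u)=\Gamma(\sigma_k),\qquad\sigma_k=\Phi_k^{b_k}\circ\Phi_{k-1}^{-b_k}(\sigma_{k-1}),\qquad|b_k|\leq\varepsilon_k,\tag{A.5}$$
with $\sigma_{k_0}=u_d$. Thus the density at resolution $r_k$ acts only over a distance of order $\varepsilon_k$.

We next differentiate (A.5) in $z$. By compactness, the derivatives of $\Gamma$ in $(s,z)$ up to order three are bounded uniformly in $P$, $P'$ and $u$. By (a1), the function $1/w_k$ and its derivatives in $(s,z)$ up to order two are at most $Cr_k^{-2d-5}\leq Cr_k^{-B}$.

Apply the first and second variational equations of the two flows over a time of at most $\varepsilon_k$. They show that
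$$\sigma_k=\sigma_{k-1}+E_k(\sigma_{k-1},z),$$
where $E_k$ and its derivatives up to order two are at most $C\varepsilon_kr_k^{-B}=C\eta_k$. With dots denoting derivatives in $z$,
$$|\dot\sigma_k-\dot\sigma_{k-1}|\leq C\eta_k(1+|\dot\sigma_{k-1}|),$$
$$|\ddot\sigma_k-\ddot\sigma_{k-1}|\leq C\eta_k\{(1+|\dot\sigma_{k-1}|)^2+|\ddot\sigma_{k-1}|\}.$$
Since $\sum\eta_k<\infty$, both $\dot\sigma_k$ and $\ddot\sigma_k$ are bounded, and their increments are $O(\eta_k)$. Consequently, with $C$ independent of $K$,
$$\Big|\frac{d^m}{dz^m}\{Q_k[P_z](u)-Q_{k-1}[P_z](u)\}\Big|\leq C\eta_k,\qquad m=0,1,2,\quad k_0<k\leq K.\tag{A.6}$$

The derivative of $Q_k[P_z](u)$ at $z=0$ is $\Delta^{-1}\int\psi_{k,P}\,dP'$. So (A.6) with $m=1$ and $K=k$ gives (3.1) when $P'$ is close enough to $P$. Both sides of (3.1) are homogeneous in $P'-P$, so it holds for every $P'$. Taking $P'$ to be a point mass gives the uniform convergence of $\psi_{k,P}$ and the bound on $\psi_P$.

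Finally, sum (A.6) with $m=2$ and apply Taylor's theorem to obtain
$$\Big|Q_K[P'](u)-Q_K[P](u)-\int\psi_{K,P}\,dP'\Big|\leq C\Delta^2.$$
At $P$ itself, (A.6) with $m=0$ holds for all $k>k_0$, so $|Q_K[P](u)-Q_P(u)|\leq C\eta_{K+1}$. By (3.1), $|\int(\psi_P-\psi_{K,P})\,dP'|\leq C\eta_{K+1}$. These three bounds give (3.2). ∎

*Proof of Theorem 2.6.* For the transport quantile we use the regularity theory on the flat torus (Cordero-Erausquin, 1999; see also Manole *et al.*, 2024). For a Hölder density bounded away from zero, the optimal map from the uniform distribution is a diffeomorphism. Its $C^{1,\alpha}$ norm, for any $\alpha<\beta$, is bounded in terms of $\alpha$, $\beta$ and $M$, and it is $C^\infty$ if the density is.

Apply this to the even periodic extension of a density on $\Omega$. By uniqueness, the optimal map commutes with the reflections, so it restricts to the transport quantile function on $\Omega$. The extension of $p_{k_1}$ is $C^\infty$. The linearized Monge–Ampère operator is uniformly elliptic and in divergence form, and so is invertible on functions of mean zero. The implicit function theorem then shows that $Q_{k_1}$ is jointly $C^\infty$ in $(\pi_{k_1},u)$.

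The preceding proofs use the starting map only through this smoothness and through (A.1). The new starting map multiplies the right side of (A.1) by a constant, which only increases $k_2$. So Theorem 2.5 and the results of Section 3 remain valid.

By (a2), for $P\in\mathcal H(\beta,M)$ and large $k_1$, the densities $p_{k_1}$ lie in a fixed ball $\mathcal H(\beta,M')$. Their transport quantile functions therefore have Lipschitz constants bounded independently of $k_1$. For either starting map, (A.1) then holds for these $P$ as stated. When $k_1$ is large, it follows that $\lambda_k[P]=1$ for all $k>k_1$. Hence
$$Q_P=T_{p_{k_1}}\circ g,\qquad\|g-\mathrm{id}\|\leq C/J_{k_1}.$$

The ball $\mathcal H(\beta,M')$ is compact in the supremum norm, and $f\mapsto T_f$ is continuous on it. For the conditional quantile this follows from the formula for $R[f]$. For the transport quantile it follows from uniqueness and the $C^{1,\alpha}$ bound. Thus $f\mapsto T_f$ is uniformly continuous and its image is equicontinuous. Since $\|p_{k_1}-f\|\to0$ and $\|g-\mathrm{id}\|\to0$ uniformly, the result follows. ∎
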